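\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Sampling without replacement for GAVE]{Sampling without replacement for generalized absolute value equations: Divergence and sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
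Xie, Qi and Han proved that the Kaczmarz method with independent sampling solves a consistent generalized absolute value equation $Ax-B|x|=b$ whenever $\|B\|_2/\sigma_n(A)<1$. We show that this guarantee does not extend to sampling without replacement, and we measure how much of it remains. Consider $n\times n$ systems in which $A$ has unit rows, use stepsize one, and let $n\to\infty$. For the cyclic order, the largest ratio $\|B\|_2/\sigma_n(A)$ that guarantees convergence for all $b$ is asymptotic to $\pi/n$, and to $\pi/(2\ln n)$ when $A=I$. For an order shuffled once, it is still $\Theta(1/n)$ in general if $b$ may depend on the order, and it is asymptotic to $\pi/(2\ln\ln n)$ when $A=I$. For an order reshuffled in every sweep, it lies between $1/30$ and $9/10$, whatever the condition number. The iterated logarithm comes from a sharp matrix inequality: with high probability, triangular truncation in a random order increases the spectral norm by a factor of at most $(1/\pi+o(1))\ln\ln n$.
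\end{abstract}
\maketitle

\section{Introduction}

Row-action methods have recently been extended from linear systems to the generalized absolute value equation (GAVE)
\begin{equation}\label{GAVE}
Ax-B|x|=b,
\end{equation}
where $A,B\in\R^{m\times n}$, $m\ge n$, and $|x|$ is taken entrywise. Throughout, the system is consistent and the rows of $A$ have unit length. The Kaczmarz method of Xie, Qi and Han \cite{XQH} selects an equation $i_k$ and sets
\begin{equation}\label{step}
x^{k}=x^{k-1}-\alpha\big(A_{i_k,:}x^{k-1}-B_{i_k,:}|x^{k-1}|-b_{i_k}\big)A_{i_k,:}^\top,\qquad \alpha\in(0,1].
\end{equation}
If the indices are independent and uniform, it converges linearly in mean square under the condition
\begin{equation}\label{gap}
\|B\|_2<\sigma_n(A);
\end{equation}
see \cite[Theorem 4.1 and Section 5.3]{XQH}.

Implementations usually work in \emph{sweeps}, each of which visits every equation once. Sampling without replacement is mentioned as an option in \cite[Section 5.4]{XQH}, with a reference to its good performance on linear systems \cite{NT}, but it is not analyzed there. There are three standard rules. The \emph{cyclic} rule (CYC) repeats the given order. \emph{Single shuffling} (SS) draws one uniformly random order and repeats it. \emph{Random reshuffling} (RR) draws a new order for every sweep.

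When $B=0$, all these rules converge, and the choice affects only the speed. When $B\ne0$, a step can increase the error, and the choice decides whether the method converges at all. We ask how small $\|B\|_2/\sigma_n(A)$ must be to guarantee convergence, and call the answer the \emph{tolerance} of the rule (Definition \ref{def-tol}). We treat both general square $A$ and the case $A=I$. The latter is what the preconditioned condition of \cite{XQH} leads to: for square matrices, $\sigma_n(MA)>\|MB\|_2$ implies $\|A^{-1}B\|_2<1$.

\subsection{Our contribution}
Table \ref{tab} collects the results for $\alpha=1$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Rule & $A=I$ & $A$ with unit rows\\ \hline
Independent \cite{XQH} & $1$ & $1$\\
RR & between $1/30$ and $9/10$ & between $1/30$ and $9/10$\\
SS & $\pi/(2\ln\ln n)$ & between $\pi/n$ and $\pi^2/(2n)$\\
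CYC & $\pi/(2\ln n)$ & $\pi/n$
\end{tabular}
\medskip
\caption{Tolerances for $n\times n$ systems, $\alpha=1$ and large $n$. The last two rows hold up to factors $1+o(1)$.}\label{tab}
\end{table}

\begin{itemize}
\item[1.] The convergence theorem of \cite{XQH} does not extend to RR. We construct systems with $A=I$ and $\|B\|_2=9/10$ on which RR with $\alpha=1$ almost surely fails to converge, from almost every initial point (Theorem \ref{thm-RR-neg}). For square systems only a constant factor is lost: RR with $\alpha=1$ converges whenever $\|B\|_2\le\sigma_n(A)/30$ (Theorem \ref{thm-RR-pos}).
\item[2.] For each fixed $\alpha\in(0,1]$, we find the tolerance of CYC on both classes of square systems, and that of SS for $A=I$, with exact leading constants (Theorems \ref{thm-I} and \ref{thm-U}). Damping only multiplies these tolerances by $(2-\alpha)/\alpha$. For general $A$, the upper bound for SS in Table \ref{tab} uses a vector $b$ that depends on the order. If $b$ is fixed first, SS can still fail at any ratio that is asymptotically larger than $n^{-1/2}$.
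\item[3.] We determine the cost of triangular truncation in a random order. In the worst case over matrices, it is $(1/\pi+o(1))\ln\ln n$ with high probability (Theorem \ref{thm-trunc}). This also sharpens a standard bound for the linear Kaczmarz method after one shuffle (Corollary \ref{cor-lin}).
\end{itemize}

\subsection{Related work}

\subsubsection{Methods for GAVE}
The method of \cite{XQH} extends the randomized Kaczmarz method \cite{SV}. Its variant with Polyak stepsizes \cite{CZHX} also assumes independent samples. Gauss--Seidel splittings for absolute value equations are studied in \cite{EHS,LLCCM}, and a greedy rule in \cite{CX}. For $A=I$, the classical theory of chaotic relaxation \cite{CM} gives convergence in every order if the entrywise absolute value of $B$ has spectral radius below one. In terms of $\|B\|_2$ alone, this yields the tolerance $n^{-1/2}$. Chow, Wu and Yin \cite{CWY} treat cyclic coordinate updates for nonexpansive maps with small or diminishing stepsizes. We know of no earlier thresholds for \eqref{step} without replacement.

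\subsubsection{Orderings for linear systems}
Sun and Ye \cite{SY} showed that cyclic coordinate descent can be slower than its randomized version by a factor of order $n^2$. Their permutation-invariant matrix, also studied in \cite{LW}, is the Gram matrix in our examples for Theorem \ref{thm-U}. See \cite{YD} for recent bounds on the cyclic Kaczmarz method and \cite{SLY} for the expected iterates of RR. The matrix inequality proposed by Recht and R\'e \cite{RR} to explain the advantage of reshuffling is false \cite{LL,DS}. For projection methods, all these results concern the speed of a convergent iteration. Our analysis of RR uses a leave-one-out comparison. This idea comes from algorithmic stability and has been applied to random orders in \cite{SKM,Evron}.

\subsubsection{Triangular truncation}
Truncation in the worst order has norm $\Theta(\ln n)$ \cite{KP}, with leading constant $1/\pi$ \cite{ACN,Mathias}. Oswald \cite{Oswald} introduced this estimate into the analysis of relaxation methods. Our result for CYC with $A=I$ is a short application of these ideas. The closest work to Theorem \ref{thm-trunc} is that of Oswald and Zhou \cite{OZ}. For Hermitian matrices, they showed that some order has a bounded truncation $L$, and they bounded the average of $LL^*$ over all orders. Neither statement controls $\|L\|_2$ for a typical order. Our proof extrapolates a moment that is polynomial in the reciprocal of an integer parameter. We borrow this idea from the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}.

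\subsection{Organization}
Section \ref{sec-pre} gives the definitions and basic tools. Section \ref{sec-fixed} treats CYC and SS, and Section \ref{sec-RR} treats RR. Section \ref{sec-special} discusses overdetermined and linear systems, and Section \ref{sec-end} lists the remaining gaps. The longer proofs are in Appendix \ref{sec-app}.

\section{Basic definitions and preliminaries}\label{sec-pre}

\subsection{Basic definitions}
We write $\|\cdot\|=\|\cdot\|_2$ for the Euclidean and spectral norms, $\one$ for the all-ones vector, and $\ii$ for the imaginary unit. Put
\[
a_i=A_{i,:}^\top,\qquad \sigma=\sigma_n(A),\qquad \beta=\|B\|,\qquad c_\alpha=\frac{2-\alpha}{\alpha}.
\]
Since the rows have unit length, $n\sigma^2\le m$. In particular, $\sigma\le1$ for square systems. Under \eqref{gap} there is at most one solution $x^*$, and if $m=n$ there is one for every $b$ \cite{XQH}. A \emph{signature matrix} is a diagonal matrix with diagonal entries $\pm1$.

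An \emph{order} is a permutation $\varpi$ of $[m]=\{1,\dots,m\}$; step $j$ of the sweep uses equation $\varpi(j)$. For an $m\times m$ matrix $C$, the truncation $L_\varpi(C)$ keeps the entry $C_{ij}$ if $j$ is visited strictly before $i$, and replaces it by zero otherwise. For the natural order we write $L(C)$. In asymptotic statements, $\alpha$ is fixed and $n\to\infty$.

\begin{definition}\label{def-tol}
Let $\cU_n$ be the class of nonsingular $n\times n$ matrices with unit rows, and let $\cI_n=\{I_n\}$. An order is \emph{convergent} for $(A,B)$ if its repeated use in \eqref{step} gives $x^k\to x^*$ for all $b$ and $x^0$. We say that
\begin{itemize}
\item CYC succeeds if the natural order is convergent;
\item SS succeeds if at least half of all orders are convergent;
\item RR succeeds if $x^k\to x^*$ almost surely for all $b$ and $x^0$.
\end{itemize}
The \emph{tolerance} $\rho_{\rm rule}(\mathcal C)$ is the supremum of those $\rho\in[0,1)$ for which the rule succeeds on every pair with $A\in\mathcal C$ and $\|B\|\le\rho\,\sigma_n(A)$.
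\end{definition}

The fraction one half plays no role, since the relevant probabilities below tend to zero or one.

\subsection{Some useful lemmas}
Let $e^j=x^j-x^*$ and $w(e)=|x^*+e|-|x^*|$. The map $w$ is $1$-Lipschitz, and $w(0)=0$. If step $j$ uses equation $i$, define
\[
p_j=a_i^\top e^{j-1},\qquad g_j=B_{i,:}\,w(e^{j-1}),\qquad \delta_j=\alpha(p_j-g_j).
\]
Then $e^j=e^{j-1}-\delta_ja_i$, and expanding the square gives the following identity.

\begin{lemma}\label{lem-energy}
We have $\|e^{j-1}\|^2-\|e^j\|^2=c_\alpha\delta_j^2+2\delta_jg_j$. For $\alpha=1$, this equals $p_j^2-g_j^2$.
\end{lemma}

The next two lemmas are classical.

\begin{lemma}[Discrete Wirtinger inequality, \cite{FTT}]\label{lem-wirt}
Let $n\ge2$, and let $y^0,\dots,y^n$ be vectors with $y^0=y^n$. Put $\bar y=\frac1n\sum_{j=1}^ny^j$. Then
\[
4\sin^2(\pi/n)\sum_{j=1}^n\|y^j-\bar y\|^2\le\sum_{j=1}^n\|y^j-y^{j-1}\|^2 .
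\]
\end{lemma}

\begin{lemma}[cf.\ \cite{ACN,Mathias}]\label{lem-block}
Let $B\in\R^{n\times n}$ and $t_1,\dots,t_n\in[T]$. The matrix with entries $B_{ij}1_{\{t_i>t_j\}}$ has norm at most $(2+\pi^{-1}\ln T)\|B\|$.
\end{lemma}

\begin{proof}
Let $\theta_l=(2l-1)\pi/T$. For integers $|r|<T$, Fourier inversion gives
\[
\operatorname{sign}(r)=-\frac{\ii}{T}\sum_{l=1}^T\cot(\theta_l/2)\exp(\ii r\theta_l).
\]
Multiplying the entries of $B$ by $\exp(\ii(t_i-t_j)\theta)$ is a unitary conjugation. So multiplying them by $\operatorname{sign}(t_i-t_j)$ increases the norm by a factor of at most $T^{-1}\sum_l|\cot(\theta_l/2)|\le\frac4\pi(1+\frac12\ln T)$. Now use $2\cdot1_{\{r>0\}}=1-1_{\{r=0\}}+\operatorname{sign}(r)$, and note that a block diagonal part of $B$ has norm at most $\|B\|$.
\end{proof}

In our examples $x^*$ has no zero entry. Let $D=\operatorname{diag}(\operatorname{sign}x^*)$. Near $x^*$ we have $w(e)=De$, so a sweep in the order $\varpi$ multiplies the error by a matrix $M_\varpi$. The next lemma turns local instability into global failure.

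\begin{lemma}\label{lem-null}
Assume \eqref{gap}, let $x^*$ have no zero entry, and suppose that
\begin{equation}\label{nondeg}
1-\alpha+\alpha B_{i,:}D'a_i\ne0\quad\text{for all $i$ and all signature matrices $D'$.}
\end{equation}
Fix orders $\varpi_1,\varpi_2,\dots$ such that each subspace $V_k=\{y:\lim_{l\to\infty}M_{\varpi_l}\cdots M_{\varpi_{k+1}}y=0\}$ is proper. Then the iterates fail to converge for almost every $x^0$.
\end{lemma}

\begin{proof}
Every equation is visited infinitely often, so a limit of the iterates must be $x^*$. A convergent trajectory therefore stays in the orthant of $x^*$ after some sweep $k$, and its error at that time belongs to $V_k$. By \eqref{nondeg}, every step is a nonsingular affine map on each orthant. Hence the preimage of the null set $x^*+V_k$ under $k$ sweeps is null. Take the union over $k$.
\end{proof}

\begin{remark}\label{rem-pencil}
Call $(\varpi,D)$ \emph{unstable} if $M_\varpi$ has spectral radius greater than one. There are finitely many pairs $(\varpi,D)$. An arbitrarily small perturbation of $B$ therefore achieves \eqref{nondeg} and preserves all unstable pairs. Taking $x^*=D\one$ and $b=Ax^*-B\one$, we see that it suffices to prove instability in order to bound the tolerance of CYC or SS from above.

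For $m=n$ and the natural order, put $C=(A-BD)A^\top$. Near $x^*$, a sweep maps $e$ to $e-A^\top\delta$, where $(\alpha^{-1}I+L(C))\delta=(A-BD)e$. Thus the eigenvalues of the sweep matrix are the numbers $1-\lambda$ with
\begin{equation}\label{pencil}
\det\big(\lambda(\alpha^{-1}I+L(C))-C\big)=0 .
\end{equation}
\end{remark}

\section{Fixed orders: sharp thresholds}\label{sec-fixed}

We first prove the truncation inequality. We then apply it to $A=I$, and finally turn to general square systems.

\subsection{Triangular truncation in a random order}

\begin{theorem}\label{thm-trunc}
Let $B\in\R^{n\times n}$ and let $\varpi$ be a uniformly random order. With probability at least $1-1/n$,
\[
\|L_\varpi(B)\|\le\Big(\frac1\pi\ln\ln n+O\big(\sqrt{\ln\ln n}\,\big)\Big)\|B\|,
\]
where the implied constant is absolute. Conversely, there are nonzero $B_n\in\R^{n\times n}$ such that $\|L_\varpi(B_n)\|\ge(1/\pi-o(1))\ln\ln n\,\|B_n\|$ with probability tending to one.
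\end{theorem}

\begin{proof}
Assume $\|B\|=1$. Fix an even integer $d\ge2$ and a real number $s>0$. For $T\ge1$, let $t_1,\dots,t_n$ be independent and uniform on $[T]$, and let $L_T$ have entries $B_{ij}1_{\{t_i>t_j\}}$. By Lemma \ref{lem-block},
\begin{equation}\label{phi}
0\le\phi(T):=\E\tr\big[(L_T^\top L_T)^{d/2}\big]\le n(2+\pi^{-1}\ln T)^d .
\end{equation}

Expand the trace. Each term is a product of entries of $B$, multiplied by the probability that certain strict inequalities hold among $r\le d$ of the variables $t_i$. Let $n_l$ be the number of surjections from these $r$ indices onto $[l]$ that satisfy the inequalities. The probability equals
\[
T^{-r}\sum_{l=1}^rn_l\binom Tl .
\]
This is a polynomial in $1/T$ of degree at most $d$. Its constant term $n_r/r!$ is the probability of the same inequalities for a uniformly random order. Consequently $\phi(T)=Q(1/T)$ for a polynomial $Q$ of degree at most $d$, and
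\[
Q(0)=\E\tr\big[(L_\varpi(B)^\top L_\varpi(B))^{d/2}\big]\ge\E\|L_\varpi(B)\|^d .
\]

We recover $Q(0)$ by interpolation. Put $\gamma=\exp(s/d)$, $T_0=1$ and $T_{j+1}=\lceil\gamma T_j\rceil$. Then $T_j/T_i\ge\gamma^{j-i}$ for $j\ge i$, and $T_d\le(d+1)\exp(s)$. The Lagrange formula reads
\[
Q(0)=\sum_{j=0}^d\phi(T_j)\prod_{i\ne j}\Big(1-\frac{T_i}{T_j}\Big)^{-1}.
\]
We have $|1-T_i/T_j|\ge1-\gamma^{-|i-j|}$ and
\[
-\sum_{k\ge1}\ln(1-\gamma^{-k})=\sum_{l\ge1}\frac1{l(\gamma^l-1)}\le\frac{\pi^2}{6\ln\gamma}.
\]
So each product has absolute value at most $\exp(\pi^2d/(3s))$. By \eqref{phi} and Markov's inequality, with probability at least $1-1/n$,
\[
\|L_\varpi(B)\|\le\big(n^2(d+1)\big)^{1/d}\exp\Big(\frac{\pi^2}{3s}\Big)\Big(2+\frac{s+\ln(d+1)}{\pi}\Big).
\]
The choices $d=2\lceil\ln n\,\ln\ln n\rceil$ and $s=\sqrt{\ln\ln n}$ give the upper bound.

For the converse, let $N_k$ be the strictly lower triangular $k\times k$ matrix with entries $1/(i-j)$, and put $H_k=N_k-N_k^\top$. Hilbert's inequality and the test vector $\one$ give
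\begin{equation}\label{hilbert}
\|H_k\|\le\pi,\qquad \lambda_{\max}(N_k+N_k^\top)\ge\frac2k\sum_{l=1}^{k-1}\frac{k-l}{l}>2(\ln k-1).
\end{equation}
Let $k$ be the largest integer with $k!\le\sqrt n$, so that $\ln k\sim\ln\ln n$. Let $B_n$ be block diagonal with $\lfloor n/k\rfloor$ copies of $H_k$, padded with zeros. The relative orders of the blocks are independent. Hence, with probability $1-(1-1/k!)^{\lfloor n/k\rfloor}\to1$, some block is visited in its natural order. In that case $\|L_\varpi(B_n)\|\ge\|N_k\|\ge\ln k-1$.
\end{proof}

\subsection{Thresholds: the case $A=I$}

\begin{theorem}\label{thm-I}
For each fixed $\alpha\in(0,1]$,
\[
\rho_{\rm CYC}(\cI_n)\sim\frac{\pi c_\alpha}{2\ln n},\qquad
\rho_{\rm SS}(\cI_n)\sim\frac{\pi c_\alpha}{2\ln\ln n}.
\]
In the examples for SS, the vector $b$ does not depend on the order.
\end{theorem}

\begin{proof}
Consider a sweep from $e$ to $e^+$, and index $\delta$ and $g$ by equations. Then
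\[
\delta=e-e^+=\alpha(e-g),\qquad g=Bw(e)+L_\varpi(B)\big(w(e^+)-w(e)\big).
\]
With $\ell=\|L_\varpi(B)\|$, this gives $\|g\|\le\beta\|e\|+\ell\|\delta\|$ and $(1-\beta)\|e\|\le(\alpha^{-1}+\ell)\|\delta\|$. By Lemma \ref{lem-energy},
\[
\|e\|^2-\|e^+\|^2\ge\Big(c_\alpha-2\ell-\frac{2\beta(\alpha^{-1}+\ell)}{1-\beta}\Big)\|\delta\|^2 .
\]
Fix $\varepsilon>0$. The method therefore converges linearly if $2\ell\le(1-\varepsilon)c_\alpha$ and $\beta$ is small enough in terms of $\varepsilon$ and $\alpha$. Lemma \ref{lem-block} with $T=n$ and Theorem \ref{thm-trunc} now give the two lower bounds.

For the upper bounds, take $A=D=I_k$ and $B=tH_k$. At $\lambda=2$, the determinant in \eqref{pencil} equals $\det(c_\alpha I-t(N_k+N_k^\top))$. By the Perron--Frobenius theorem, the largest eigenvalue of $N_k+N_k^\top$ is simple. So the determinant is negative when $t$ is slightly larger than $c_\alpha/\lambda_{\max}(N_k+N_k^\top)$. It is positive for large $\lambda$. Hence \eqref{pencil} has a root $\lambda>2$, and the natural order is unstable. By \eqref{hilbert}, we can arrange this with
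\[
\|B\|<\frac{\pi c_\alpha}{2(\ln k-1)}\qquad(k\ge3).
\]
For CYC, take $k=n$. For SS, take $B=tB_n$, with $B_n$ and $k$ as in the preceding proof. With probability tending to one, some block is visited in its natural order, and the sweep is unstable. Remark \ref{rem-pencil}, with $x^*=\one$, completes the proof.
\end{proof}

\subsection{Thresholds: general square systems}
When the rows of $A$ may be nearly parallel, the tolerances are much smaller.

\begin{theorem}\label{thm-U}
Fix $\alpha\in(0,1]$. The following statements hold.
\begin{itemize}
\item[(i)] $\rho_{\rm CYC}(\cU_n)\sim\pi c_\alpha/n$.
\item[(ii)] $(1-o(1))\,\pi c_\alpha/n\le\rho_{\rm SS}(\cU_n)\le(1+o(1))\,\pi^2c_\alpha/(2n)$.
\item[(iii)] Suppose $\rho_n\sqrt n\to\infty$. There are systems \eqref{GAVE} with $A\in\cU_n$ and $\|B\|\le\rho_n\sigma_n(A)$, with $b$ fixed before the shuffle, such that with probability tending to one the SS iterates fail to converge for almost every $x^0$.
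\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app-U}. The constant in (i) comes from Lemma \ref{lem-wirt}. If the error does not decrease, then its path through a sweep, averaged over many sweeps, is nearly a closed polygon.

\section{Random reshuffling}\label{sec-RR}

In this section $\alpha=1$. For square systems, a new order in every sweep gives a tolerance that depends on neither the dimension nor the condition number.

\begin{theorem}\label{thm-RR-pos}
Let $A\in\R^{m\times n}$ have unit rows and full column rank, and put $s=\min\{1,\sigma_n(A)\}$. Suppose that \eqref{GAVE} is consistent and $\|B\|\le s/30$. Then RR with $\alpha=1$ satisfies
\[
\E\|x^{km}-x^*\|^2\le\Big(1-\frac{s^2}{26}\Big)^k\|x^0-x^*\|^2 .
\]
In particular, $x^k\to x^*$ almost surely.
\end{theorem}

For square systems, this matches the iteration bound of \cite[Section 5.3]{XQH} up to an absolute constant. However, the hypothesis cannot be weakened to \eqref{gap}.

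\begin{theorem}\label{thm-RR-neg}
For every sufficiently large $n$, there is a GAVE with $A=I_n$ and $\|B\|=9/10$ such that, for almost every $x^0$, RR with $\alpha=1$ almost surely fails to converge.
\end{theorem}

The proofs are in Appendices \ref{app-pos} and \ref{app-neg}. Together, the two theorems give
\[
\tfrac1{30}\le\rho_{\rm RR}(\cU_n)\le\rho_{\rm RR}(\cI_n)\le\tfrac9{10}\qquad\text{for large $n$.}
\]

\begin{remark}
For even $n$, the matrix $B$ in Theorem \ref{thm-RR-neg} is $9/10$ times an orthogonal map. This map rotates the means of the two halves of a vector by a right angle and reverses the deviations from these means. With independent sampling, $n$ steps multiply the mean squared error by at most $(1-0.19/n)^n<0.83$. With RR, near the solution and for large $n$, a typical sweep multiplies the length of the pair of mean errors by about $1.15$.
\end{remark}

\section{Special cases}\label{sec-special}

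Both results of this section use $\alpha=1$.

\subsection{Overdetermined systems}
For tall systems, the cyclic method can fail at a ratio of order $1/m$ even when $A$ is perfectly conditioned.

\begin{proposition}
Let $A\in\R^{m\times n}$ have unit rows, and let \eqref{GAVE} be consistent. If $\|B\|<\sigma_n(A)/(4m+1)$, then CYC converges. Conversely, let $m\ge3$ and $\rho>\tan(\pi/(2m))$. There is a consistent system with $n=2$, unit rows, $\sigma_1(A)=\sigma_2(A)$ and $\|B\|\le\rho\sigma_2(A)$ on which CYC fails to converge for almost every $x^0$.
\end{proposition}

\begin{proof}
Put $r=\beta/\sigma$, and suppose that a sweep from $e$ does not decrease the error. Lemma \ref{lem-energy} gives $\|\delta\|\le2\|g\|$. All iterates of the sweep lie within $\sqrt m\|\delta\|$ of $e$. Since $\|B\|_F\le r\sqrt m$ and $a_j^\top e^j=g_j$, we obtain
\[
\|g\|\le r\sigma\|e\|+rm\|\delta\|,\qquad \sigma\|e\|\le\|Ae\|\le\|g\|+m\|\delta\| .
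\]
Thus $\|g\|\le r(4m+1)\|g\|$, which forces $g=\delta=0$ and $e=0$. So the sweep map, which is continuous, strictly decreases the norm of every nonzero error. Convergence follows by compactness.

For the converse, let $\theta=\pi/m$ and choose $r$ with $\tan(\theta/2)<r<\min\{\rho,1\}$. Put
\[
a_j=(\cos j\theta,\sin j\theta)^\top,\qquad v_j=(\sin j\theta,-\cos j\theta)^\top,\qquad B_{j,:}=rv_j^\top .
\]
Then $A^\top A=\frac m2I$ and $B^\top B=r^2\frac m2I$. For $D=I$, step $j$ maps $v_{j-1}+ra_{j-1}$ to $(\cos\theta+r\sin\theta)(v_j+ra_j)$. The sweep matrix therefore has the eigenvalue $-(\cos\theta+r\sin\theta)^m<-1$, and Remark \ref{rem-pencil} applies.
\end{proof}

\subsection{Linear systems}
When $B=0$, a sweep decreases the squared error by $\|\delta\|^2$, where $(I+L_\varpi(AA^\top))\delta=Ae$. Theorem \ref{thm-trunc} therefore replaces the factor $\ln m$ in the bounds of \cite{Oswald,OZ} for an arbitrary order by $\ln\ln m$ for most orders.

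\begin{corollary}\label{cor-lin}
Let $B=0$, and let $A$ have unit rows and full column rank. As $m\to\infty$, for a fraction at least $1-1/m$ of all orders, every sweep in that order multiplies the squared error by at most
\[
1-\frac{\sigma_n^2(A)}{\big(1+(1/\pi+o(1))\,\|A\|^2\ln\ln m\big)^2}.
\]
\end{corollary}

\section{Concluding remarks}\label{sec-end}

Under condition \eqref{gap} alone, none of the three standard rules without replacement can take the place of independent sampling at stepsize one. For square systems, reshuffling costs a constant factor in the admissible size of $B$. The cyclic and single-shuffle rules cost an unbounded factor at every fixed stepsize.

Several gaps remain. We have not found the exact tolerance of RR, or the leading constant for SS on $\cU_n$. When $b$ is fixed before the shuffle, we know only that the threshold for SS on $\cU_n$ lies between the orders $n^{-1}$ and $n^{-1/2}$. Finally, for $m\gg n$, Theorem \ref{thm-RR-pos} guarantees only the ratio $\sqrt{n/m}/30$, and we do not know whether an absolute constant is possible.

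\appendix
\section{Proof of the main results}\label{sec-app}

\subsection{Proof of Theorem \ref{thm-U}}\label{app-U}
We need one lemma for convergence and one for instability.

\begin{lemma}\label{lem-conv}
Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. For all large $n$, if $A\in\cU_n$ and $\beta\le(1-\varepsilon)\pi c_\alpha\sigma/n$, then every order is convergent.
\end{lemma}

\begin{proof}
After renumbering the equations, we may use the natural order. Let $T=\lceil n^{1/4}\rceil$. By continuity and compactness, it suffices to show that $T$ sweeps strictly decrease the norm of every error $e\ne0$. Suppose that they do not.

Write $e^{t,j}$ for the error after step $j$ of sweep $t$, so that $e^{1,0}=e$. Let $\delta^t,g^t\in\R^n$ collect the quantities of sweep $t$, and put
\[
\Delta^2=\frac1T\sum_t\|\delta^t\|^2,\qquad \Gamma^2=\frac1T\sum_t\|g^t\|^2 .
\]
Lemma \ref{lem-energy} gives $\Delta\le2\Gamma/c_\alpha$. Also $\|e^{t,j}-e\|\le T\sqrt n\,\Delta$ for all $t$ and $j$.

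\emph{Step 1: the size of $\Gamma$.} Split a sweep into at most $2n^{1/3}$ consecutive blocks of length at most $\ell=\lceil n^{2/3}\rceil$. Let $e'$ be the error at the start of the block that contains $j$. Then
\[
g^t_j=B_{j,:}w(e)+B_{j,:}\big(w(e')-w(e)\big)+B_{j,:}\big(w(e^{t,j-1})-w(e')\big).
\]
Regard each term as a vector indexed by $j$. The first has norm at most $\beta\|e\|$. The second has norm at most $\beta T\sqrt n\,\Delta$ on each block. Each entry of the third is at most $\beta\sqrt\ell$ times the norm of $\delta^t$ on its block, so the third has norm at most $\beta\ell\|\delta^t\|$. Hence $\Gamma\le\beta\|e\|+O(\beta Tn^{2/3})\Delta$. Since $\beta=O(1/n)$, we conclude that
\begin{equation}\label{Gamma}
\Gamma\le(1+o(1))\beta\|e\|,\qquad \max_{t,j}\|e^{t,j}-e\|=o(\|e\|).
\end{equation}

\emph{Step 2: the averaged path is nearly closed.} Put $h^t=g^t+(\alpha^{-1}-1)\delta^t$, so that $a_j^\top e^{t,j}=h^t_j$. Any two iterates of sweep $t$ are within $\sqrt n\|\delta^t\|$ of each other. Therefore
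\[
\|Ae^{t,l}\|\le\|h^t\|+n\|\delta^t\|=O(n\sqrt T\,\Gamma)\qquad(0\le l\le n).
\]
Let $\hat e^j,\hat\delta,\hat h$ be the averages of $e^{t,j},\delta^t,h^t$ over $t$, and set
\[
d=\hat e^n-\hat e^0=\frac{e^{T,n}-e}{T}=-A^\top\hat\delta .
\]
Then $\|d\|^2=-\hat\delta^\top Ad=O(n\Gamma^2/\sqrt T)$, so $\sqrt n\|d\|=o(n)\Gamma$.

\emph{Step 3: Wirtinger's inequality.} Put $y^j=\hat e^j-(j/n)d$. Then $y^0=y^n$. The increments of $y^j$ are the vectors $-\hat\delta_ja_j$ minus their mean, so their squared norms sum to at most $\Delta^2$. With $\bar y$ as in Lemma \ref{lem-wirt},
\[
a_j^\top\bar y=\hat h_j-\frac jn\,a_j^\top d-a_j^\top(y^j-\bar y).
\]
That lemma now gives
\[
\sigma\|\bar y\|\le\|A\bar y\|\le O(\Gamma)+\sqrt n\|d\|+\frac{\Delta}{2\sin(\pi/n)}\le(1+o(1))\frac{n\Gamma}{\pi c_\alpha}.
\]
By \eqref{Gamma}, the left side is $(1+o(1))\sigma\|e\|$, and the right side is at most $(1-\varepsilon+o(1))\sigma\|e\|$. All estimates are uniform in $A,B,b,e$, so this is a contradiction for large $n$.
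\end{proof}

For $\sigma\in(0,1)$, let $A_\sigma=\sigma I+\tau\one\one^\top$, where $\tau>0$ satisfies $2\sigma\tau+n\tau^2=1-\sigma^2$. Then
\[
A_\sigma A_\sigma^\top=\sigma^2I+(1-\sigma^2)\one\one^\top .
\]
Thus $A_\sigma\in\cU_n$ and $\sigma_n(A_\sigma)=\sigma$. Let $f_r=n^{-1/2}(\exp(2\pi\ii rj/n))_{j=1}^n$ be the Fourier vectors.

\begin{lemma}\label{lem-unst}
Fix $\alpha\in(0,1]$. There are constants $K,\rho_0>0$ such that the following holds for all large $n$ and all $\rho\in(0,\rho_0)$. Let $W\in\R^{n\times n}$ satisfy $\|W\|\le1$, let $D$ be a signature matrix, and put $\kappa=f_1^*WDf_1$. If
\begin{equation}\label{crit}
c_\alpha+\rho\cot(\pi/n)\im\kappa+K(\rho+n\rho^2)<0,
\end{equation}
then the natural order and $D$ are unstable for $A=A_\sigma$ and $B=\rho\sigma W$, for all sufficiently small $\sigma$.
\end{lemma}

\begin{proof}
In \eqref{pencil} we have $C=\sigma^2(I-\rho WD)+u\one^\top$, where $u=(1-\sigma^2)\one-\rho\sigma\tau WD\one$. Put $\lambda=\sigma^2\zeta$ and $X=\zeta(\alpha^{-1}I+L(C))-I+\rho WD$. By the determinant formula for a rank-one update, \eqref{pencil} becomes
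\[
\one^\top\operatorname{adj}(X)u-\sigma^2\det X=0 .
\]
As $\sigma\to0$, this polynomial in $\zeta$ converges to $n\det Y(\zeta)$. Here $Y(\zeta)$ is the compression of $\zeta(\alpha^{-1}I+L(\one\one^\top))-I+\rho WD$ to $\one^\perp$. By summing geometric series, we find that the compression of $\alpha^{-1}I+L(\one\one^\top)$ has the orthonormal eigenvectors $f_r$, with eigenvalues
\[
\mu_r=\tfrac12\big(c_\alpha-\ii\cot(\pi r/n)\big),\qquad 1\le r\le n-1 .
\]
In particular, $\det Y$ is not the zero polynomial. By Hurwitz's theorem, it suffices to find a root of $\det Y$ with negative real part, because $\re\zeta<0$ implies $|1-\sigma^2\zeta|>1$.

We have $|\mu_r/\mu_1|\le\frac12+o(1)$ for $2\le r\le n-2$, and $\mu_{n-1}/\mu_1\to-1$. So on the disc $|\zeta\mu_1-1|\le\frac1{10}$ we have $|\zeta\mu_r-1|\ge\frac13$ for all $r\ne1$. For small $\rho$, the block of $Y(\zeta)$ orthogonal to $f_1$ therefore has a uniformly bounded inverse on this disc. Its Schur complement is analytic and equals $\zeta\mu_1-1+\rho\kappa+O(\rho^2)$. Rouch\'e's theorem gives a root with $\zeta\mu_1=1-\rho\kappa+O(\rho^2)$. For this root,
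\[
2|\mu_1|^2\re\zeta=c_\alpha+\rho\cot(\pi/n)\im\kappa+O(\rho+n\rho^2),
\]
which is negative under \eqref{crit} if $K$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-U}]
The lower bounds in (i) and (ii) follow from Lemma \ref{lem-conv}. For the other claims we combine Lemma \ref{lem-unst} with Remark \ref{rem-pencil}.

(i) Take $D=I$ and the real matrix $W=-\ii f_1f_1^*+\ii f_{n-1}f_{n-1}^*$. Then $\|W\|=1$ and $\kappa=-\ii$. So \eqref{crit} holds for $\rho=(1+\varepsilon)\pi c_\alpha/n$ and large $n$.

(ii) Let $W_{2l-1,2l}=1=-W_{2l,2l-1}$ for $l\le n/2$, and let all other entries vanish. The matrix $A_\sigma$ is invariant under simultaneous permutations of rows and columns. We may therefore apply Lemma \ref{lem-unst} to any order after relabeling. Let $\theta_j=2\pi\varpi^{-1}(j)/n$ and $\varphi_l=\theta_{2l}-\theta_{2l-1}$. Then
\begin{equation}\label{imk}
\im\kappa=\frac1n\sum_{l\le n/2}(D_{2l-1,2l-1}+D_{2l,2l})\sin\varphi_l .
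\end{equation}
Choose $D$ so that this equals $-\frac2n\sum_l|\sin\varphi_l|$. Any two of the angles $\varphi_l$ are asymptotically independent and uniform modulo $2\pi$. By Chebyshev's inequality, $\im\kappa\to-2/\pi$ in probability. So \eqref{crit} holds with probability tending to one for $\rho=(1+\varepsilon)\pi^2c_\alpha/(2n)$. There are finitely many orders, and hence a single $\sigma$ serves all those that satisfy \eqref{crit}.

(iii) Choose even integers $k\to\infty$ with $k=o(n)$ and $k^{-1/2}<\rho_n$. Use the construction of (ii) in dimension $k$, with $D=I$ and $\rho=k^{-1/2}$. Condition on the unordered pair of positions of each pair $\{2l-1,2l\}$. The terms of \eqref{imk} then have independent uniform signs. Since $\frac4k\sum_l\sin^2\varphi_l\to1$ in probability, the central limit theorem shows that $\sqrt k\im\kappa$ is asymptotically standard normal. The left side of \eqref{crit} is $(1/\pi+o(1))\sqrt k\im\kappa+O(1)$. It is therefore negative with probability bounded away from zero.

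Take the direct sum of $\lfloor n/k\rfloor$ copies, and pad $A$ with an identity matrix and $B$ with zeros. The relative orders of the copies are independent. So, with probability tending to one, at least one copy is unstable. The solution $x^*=\one$ does not depend on the order.
\end{proof}

\subsection{Proof of Theorem \ref{thm-RR-pos}}\label{app-pos}
We begin with two estimates for the linear method.

\begin{lemma}\label{lem-lin}
Let $a_1,\dots,a_m$ be unit vectors, let $P_i=I-a_ia_i^\top$, and let $\varpi$ be a uniformly random order. For a fixed vector $y=y^0$, put
\[
y^j=P_{\varpi(j)}y^{j-1},\qquad q_j=a_{\varpi(j)}^\top y^{j-1},\qquad Q_k=\sum_{j\le k}\E q_j^2 .
\]
Then the following hold.
\begin{itemize}
\item[(i)] $\E\|y^k-y\|^2\le3Q_k$ for $0\le k\le m$.
\item[(ii)] If $\sum_ia_ia_i^\top\succeq\sigma^2I$, then $Q_m\ge\dfrac{\sigma^2}{3+\sigma^2}\|y\|^2$.
\end{itemize}
\end{lemma}

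\begin{proof}
Put $d_j=\E q_j^2$, and note that $Q_k=\|y\|^2-\E\|y^k\|^2$. For $j\le k$, let $y^{k\setminus j}$ be obtained like $y^k$, but with step $j$ skipped. Then
\begin{equation}\label{loo}
y^{k\setminus j}-y^k=q_jP_{\varpi(k)}\cdots P_{\varpi(j+1)}a_{\varpi(j)} .
\end{equation}
The pair $(\varpi(j),y^{k\setminus j})$ has the same law as $(\varpi(k),y^{k-1})$.

(i) Take the inner product of \eqref{loo} with $y$. The factor $a_{\varpi(j)}^\top P_{\varpi(j+1)}\cdots P_{\varpi(k)}y$ has the same law as $q_{k-j+1}$. Choosing $j=\lceil k/2\rceil$, we obtain
\[
\E\langle y,y^{k-1}-y^k\rangle\le\tfrac12\big(d_{\lceil k/2\rceil}+d_{\lfloor k/2\rfloor+1}\big).
\]
Summation gives $\E\langle y,y-y^k\rangle\le2Q_k$. Hence $\E\|y^k-y\|^2=2\E\langle y,y-y^k\rangle-Q_k\le3Q_k$.

(ii) By \eqref{loo}, $\E(a_{\varpi(j)}^\top y^k)^2\le2d_k+2d_j$ for $j\le k$. For $j>k$, the same expectation equals $d_{k+1}$. With $d_0=d_{m+1}=0$, it follows that
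\[
\sigma^2(\|y\|^2-Q_m)\le\E\sum_i(a_i^\top y^k)^2\le(m-k)d_{k+1}+2kd_k+2Q_k .
\]
Sum over $k=0,\dots,m$. The coefficient of $d_j$ on the right is $3m+3-j$. Thus $\sigma^2(\|y\|^2-Q_m)\le3Q_m$.
\end{proof}

The difficulty in the nonlinear case is that the last rows of a sweep are predictable, so $Bw(e^j)$ might concentrate on them. We control this by halving the set of unused rows repeatedly.

\begin{proof}[Proof of Theorem \ref{thm-RR-pos}]
Consider one sweep from a fixed error $e=e^0$. Put $P^2=\E\sum_jp_j^2$ and $G^2=\E\sum_jg_j^2$. By Lemma \ref{lem-energy},
\begin{equation}\label{PG}
\|e\|^2-\E\|e^m\|^2=P^2-G^2 .
\end{equation}

\emph{Step 1: comparison with the linear method.} Start the linear method at time $t$ from $y^t=e^t$, using the same rows. The difference $\xi^j=e^j-y^j$ satisfies $\xi^j=P_{\varpi(j)}\xi^{j-1}+g_ja_{\varpi(j)}$. Therefore
\begin{equation}\label{compare}
\|\xi^l\|^2+\sum_{t<j\le l}(p_j-q_j)^2=\sum_{t<j\le l}g_j^2 .
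\end{equation}
For $t=0$, this identity and Lemma \ref{lem-lin}(ii) give
\begin{equation}\label{lowerPG}
\tfrac12s\|e\|\le Q_m^{1/2}\le P+G .
\end{equation}

\emph{Step 2: phases.} Let $t_k=m-\lfloor m/2^k\rfloor$. Phase $k$ consists of the steps $t_k<j\le t_{k+1}$. Let $\hat p_k^2$ and $\hat g_k^2$ be its contributions to $P^2$ and $G^2$. Let $S_k$ be the set of rows unused at time $t_k$, and define
\[
u_k^2=\E\|B_{S_k,:}\,w(e^{t_k})\|^2,\qquad v_k^2=\max_{t_k\le j\le t_{k+1}}\E\|e^j-e^{t_k}\|^2 .
\]
Given the first $t_k$ steps, the remaining order is uniform. Lemma \ref{lem-lin}(i), applied to the rows in $S_k$, and \eqref{compare} yield
\begin{equation}\label{vk}
v_k\le\sqrt3(\hat p_k+\hat g_k)+\hat g_k .
\end{equation}

In phase $k$, write $w(e^{j-1})=w(e^{t_k})+(w(e^{j-1})-w(e^{t_k}))$. Given the past, $\varpi(j)$ is uniform among $m-j+1$ rows. So the part of $g_j$ that comes from the second summand has second moment at most $\beta^2v_k^2/(m-j+1)$. The sum of $1/(m-j+1)$ over a phase is at most one. Moreover, each row of $S_k$ belongs to $S_{k+1}$ with conditional probability at most $\frac12$. The triangle inequality gives
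\[
\hat g_k\le u_k+\beta v_k,\qquad u_{k+1}\le2^{-1/2}u_k+\beta v_k,\qquad u_0\le\beta\|e\| .
\]
Taking Euclidean norms of these sequences, we get $\|u\|\le\sqrt2\beta\|e\|+(2+\sqrt2)\beta\|v\|$. Together with \eqref{vk}, this shows that
\[
G\le\sqrt2\beta\|e\|+(3+\sqrt2)\beta\big(\sqrt3P+(1+\sqrt3)G\big).
\]

\emph{Step 3: contraction.} By \eqref{lowerPG} and $\beta\le s/30\le1/30$, the last inequality implies $30G\le11P+15G$. Thus $G\le\frac{11}{15}P$, and
\[
P^2-G^2\ge\frac2{13}(P+G)^2\ge\frac{s^2}{26}\|e\|^2 .
\]
Insert this in \eqref{PG} and iterate over sweeps. The expected squared errors at the ends of the sweeps are summable, which gives almost sure convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm-RR-neg}}\label{app-neg}

\begin{proof}
It suffices to treat $n=2N$. For odd $n$, append one uncoupled equation with $B_{nn}=\frac12$. Put $\rho=9/10$ and $\mu=\rho(1+\ii)$. Let $\iota_j=1$ for $j\le N$ and $\iota_j=\ii$ for $j>N$. Let $\mathcal E$ be the plane of vectors that are constant on each half, and define
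\[
z(e)=\frac1N\sum_j\iota_je_j,\qquad r(e)=\frac{\operatorname{dist}(e,\mathcal E)}{\sqrt N},\qquad
(Be)_j=-\rho e_j+\re\big(\bar\iota_j\mu z(e)\big).
\]
Then $\|e\|^2=N(|z|^2+r^2)$. The matrix $B$ acts on $\mathcal E$ by $z\mapsto\ii\rho z$, and on $\mathcal E^\perp$ as $-\rho I$. Hence $\|B\|=\rho$. Also $B_{jj}=-\rho+\rho/N\ne0$, so \eqref{nondeg} holds.

Take $x^*=\one$. By Lemma \ref{lem-null} and Fubini's theorem, it suffices to show that products of the random matrices $M_\varpi$ send each fixed $e\ne0$ to infinity almost surely. Below, $N$ is large, and all implied constants are absolute.

\emph{Step 1: one sweep.} Put $z=z(e)$, $r=r(e)$ and $\nu=|z|+r$. Let $z_k$ be the value of $z(\cdot)$ after $k$ steps of the linear sweep. With $j=\varpi(k)$,
\begin{equation}\label{zk}
z_k-z_{k-1}=\frac1n\Big(\mu z_{k-1}+\iota_j^2\,\overline{\mu z_{k-1}}\Big)-\frac{1+\rho}{N}\,\iota_je_j .
\end{equation}
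Since $N^{-1}\sum_j|e_j|\le\sqrt2\,\nu$, Gronwall's inequality gives
\begin{equation}\label{var}
\max_k|z_k|+\sum_k|z_k-z_{k-1}|=O(\nu).
\end{equation}
Thus $\|M_\varpi\|=O(1)$. The old and new values of coordinate $j$ satisfy
\[
\rho(1-1/N)e_j=-(1+\rho/N)e_j^++\re(\bar\iota_j\mu z_k).
\]
So the same argument, run backwards, gives $\|M_\varpi^{-1}\|=O(1)$.

Let $\eta=N^{-1/4}$. Call the sweep \emph{good} if, for every $k$,
\[
\Big|\sum_{l\le k}\iota_{\varpi(l)}^2\Big|\le\eta N,\qquad
\Big|\sum_{l\le k}\iota_{\varpi(l)}e_{\varpi(l)}-\frac{kz}2\Big|\le\eta N\nu .
\]
A uniform $k$-subset is a binomial subset of rate $k/n$, conditioned on an event of probability at least $1/(n+1)$. Hoeffding's inequality therefore shows that a sweep is bad with probability $O(N^2\exp(-\sqrt N))$, uniformly in $e$.

For a good sweep, sum \eqref{zk}, and treat the conjugate term by summation by parts and \eqref{var}. This gives
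\[
z_k=z+\frac1n\sum_{l\le k}\big(\mu z_{l-1}-(1+\rho)z\big)+O(\eta\nu).
\]
By Gronwall's inequality again,
\[
z_k=\psi(k/n)z+O(\eta\nu),\qquad \psi(t)=\exp(\mu t)-(1+\rho)\frac{\exp(\mu t)-1}{\mu}.
\]
Here $\psi(1)=-1.063\ldots+0.451\ldots\ii$, so $|\psi(1)|>1.15$. Every entry of $M_\varpi e+\rho e$ is at most $|\mu|\max_k|z_k|$ in absolute value. Thus there is an absolute constant $C_0\ge1$ such that, after a good sweep,
\begin{equation}\label{good}
z^+=\psi(1)z+O(\eta\nu),\qquad r^+\le\rho r+C_0|z|+O(\eta\nu).
\end{equation}

\emph{Step 2: an expanding cone.} Define the norm $h(e)=\max\{r,20C_0|z|\}$ and the cone $\mathcal K=\{e:r\le20C_0|z|\}$. By \eqref{good}, a good sweep gives $r^+\le h(e)$. It follows that:
\begin{itemize}
\item[(a)] a good sweep that starts in $\mathcal K$ ends in $\mathcal K$, and multiplies $h$ by at least $1.1$;
\item[(b)] a good sweep that ends outside $\mathcal K$ does not increase $h$.
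\end{itemize}
By Step 1, every sweep changes $\ln h$ by $O(1)$.

\emph{Step 3: entering the cone.} Let $e\notin\mathcal K$, so that $h(e)=r$. Write $z^{(k)}$ for the value of $z(\cdot)$ after $k$ sweeps. Some two indices $j,l$ in the same half satisfy $|e_j-e_l|\ge r$. Compare two orders that agree, except that one ends with $j,l$ and the other with $l,j$. By \eqref{zk}, their values of $z^{(1)}$ differ by $\rho(1+\rho)|e_j-e_l|/N^2$ in modulus. Consequently
\[
\E|z^{(1)}|\ge\frac{r}{4N^4}.
\]

The linear map $y\mapsto\E z(M_\varpi y)$ is invariant under permutations within each half. It therefore depends only on the projection of $y$ onto $\mathcal E$. Applying \eqref{good} and \eqref{var} on $\mathcal E$ gives $|\E z(M_\varpi y)|\ge1.1|z(y)|$ for every $y$. By conditioning, $\E|z^{(k)}|\ge1.1\,\E|z^{(k-1)}|$. So there is $k_0=O(\ln N)$, independent of $e$, with $\E|z^{(k_0)}|\ge2r$.

On the other hand, $|z^{(k_0)}|\le N^{O(1)}r$ for every choice of orders. Hence $|z^{(k_0)}|>r$ with probability at least $N^{-O(1)}$. In this event $h$ has increased. By (b), one of the $k_0$ sweeps was bad or ended in $\mathcal K$.

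\emph{Step 4: almost sure growth.} Run $J=\lceil\exp(N^{1/4})\rceil$ sweeps from any $e\ne0$. With probability $1-o(1)$, all of them are good. Applying Step 3 to successive groups of $k_0$ sweeps shows that, with probability $1-o(1)$, the cone is also entered within the first $\sqrt J$ sweeps. By (a) and the bound on the changes of $\ln h$,
\[
\E\ln\frac{h(M_{\varpi_J}\cdots M_{\varpi_1}e)}{h(e)}\ge(\ln1.1-o(1))J,
\]
uniformly in $e\ne0$.

Fix $N$ so large that the right side is positive. Over successive groups of $J$ sweeps, the increments of $\ln h$ are bounded, and their conditional means are bounded below by a positive constant. By the strong law for martingale differences, $h$ grows exponentially almost surely. This completes the proof.
\end{proof}

\end{document}
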